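\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\rE{\mathrm E}
\def\rP{\mathrm P}
\def\hS{\hat S}
\def\tS{\tilde S}
\def\cS{\check S}
\def\tz{\tilde z}
\def\cN{\mathcal N}
\def\Fdp{\mathrm{Fdp}}
\def\Fmp{\mathrm{Fmp}}
\def\FDR{\mathrm{FDR}}
\def\FMR{\mathrm{FMR}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\begin{center}
\textbf{\large Ideal Power with False Discovery Control in High-Dimensional Regression without a Minimum Signal Condition}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}\textbf{Abstract}\end{center}
In sparse linear regression, the ideal $z$-statistic of a predictor is the least squares statistic one would compute if the other active predictors were known. Huang, Ma, Zhang and Zhou reproduced these statistics when all nonzero coefficients are large. We show that their discoveries can be reproduced with no condition on the sizes, signs or locations of the coefficients. For any fixed design satisfying a sparse Riesz condition, we construct a rule that controls the false discovery and false coverage proportions in finite samples. It misses only $o(s)$ of the true discoveries made by the Benjamini--Hochberg procedure on the ideal statistics, where the sparsity $s$ may be as large as the sample size $n$ up to logarithmic factors. This gives the sharp minimax multiple testing boundary for every such design. With $p$ predictors, the largest sparse eigenvalue may grow like $\exp\{o(\sqrt{\log p})\}$, and this rate cannot be improved. When $p$ is a large power of $n$, ideal power is attainable in polynomial time below sparsity $\sqrt n$, while attaining it above $\sqrt n$ is at least as hard as sparse principal component analysis.

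\medskip\noindent
\textit{Some key words.} False coverage; False discovery rate; Ideal estimator; Signal strength; Sparse Riesz condition; Stickiness.

\section{Introduction}

Let the data follow the linear model
\begin{equation}\label{model}
y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),
\end{equation}
with a fixed $n\times p$ design $X=(x_1,\ldots,x_p)$ and $p$ possibly far larger than $n$. We take $\sigma$ as known and rescale so that $\sigma=1$ and $\|x_j\|=1$. Write $S$ for the support of $\beta$, $s=|S|$ and $S_j=S\setminus\{j\}$. Let $P_A$ be the projection onto the span of $\{x_j:j\in A\}$, and let $Q_A=I-P_A$. Huang, Ma, Zhang and Zhou (2013) proposed as a benchmark for variable selection the \emph{ideal} $z$-statistics
\begin{equation}\label{ideal}
\tz_j=v_j'y\sim N(\psi_j,1),\qquad v_j=Q_{S_j}x_j/m_j,\quad m_j=\|Q_{S_j}x_j\|,\quad \psi_j=m_j\beta_j .
\end{equation}
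They called $\psi_j$ the signal strength. They argued that selection should be \emph{sticky}, that is, governed by $\psi_j$ and largely unaffected by pairwise correlations. Their semi-penalized method, SPIDR, reproduces the ideal estimators when every nonzero coefficient is large enough for $S$ itself to be recovered. False discovery rate (FDR) control matters most when that assumption fails. We ask whether a valid procedure can then be as powerful as the ideal one.

The literature on single coefficients suggests a negative answer. The debiased estimators of Zhang and Zhang (2014), van de Geer et al.\ (2014) and Javanmard and Montanari (2014) need no minimum signal. However, they adjust $x_j$ for all other predictors, active or not. The resulting loss relative to (\ref{ideal}) is discussed by Javanmard and Montanari (2013), and it is inherited by the FDR procedure of Javanmard and Javadi (2019). Beyond sparsity $\sqrt n/\log p$, intervals of parametric length do not exist when the design covariance is unknown (Cai and Guo (2017)).

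A second line of work gives finite sample error control. Knockoffs do so when $n$ exceeds $p$ or the law of the predictors is known (Barber and Cand\`es (2015), Cand\`es et al.\ (2018)). Ke, Liu and Ma (2024) studied their power under correlation. Sengupta and Janson (2026) used a semi-penalized Lasso to build multiple testing weights when $n>p$. These results do not give the power of (\ref{ideal}) for general designs.

A third line concerns sharp thresholds. For orthogonal designs, Butucea et al.\ (2018) and Abraham, Castillo and Roquain (2024) located the boundary at $\sqrt{2\log(p/s)}$. The latter showed that the minimax sum of the false discovery and false miss rates at distance $b$ above it tends to $\Phi(-b)$. Ndaoud and Tsybakov (2020) treated designs with independent Gaussian entries. For correlated designs, the closest works are graphlet screening (Jin, Zhang and Zhang (2014)) and the testing procedure of Ji and Zhao (2014). They obtain optimal error exponents, assuming a sparse Gram matrix, a randomly placed support and a lower bound on the nonzero coefficients.

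In this paper we show that the answer is positive. Under the sparse Riesz condition, one rule controls the false discovery proportion for all sparse $\beta$, and makes nearly all the true discoveries of the ideal rule. The support may be placed adversarially, coefficients may cancel, and weak and strong coefficients may be mixed. The reason is that finding a signal and attributing it to the right predictor have different costs. Finding it requires strength $\sqrt{2\log(p/s)}$, but no adjustment for inactive predictors. Attribution requires that adjustment, but it can be done with a vanishing share of the data once there are few candidates. The main step is to show that there are few candidates however the signals mask one another.

Section 2 describes the rule. Section 3 gives its error control and power, the minimax boundary, the exact range of correlation that can be tolerated, and the computational results. Section 4 contains examples and Section 5 discusses limitations. All proofs are in the Appendix.

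\section{Method}

\subsection{The ideal rule and the conditions}

For a selected set $\hS$, let $\Fdp=|\hS\setminus S|/\max(|\hS|,1)$ and $\Fmp=|S\setminus\hS|/s$. Their expectations are the FDR and the false miss rate, FMR. Fix $0<q<1$ and put $\hat V(t)=2p\Phi(-t)$. The \emph{ideal rule} is the procedure of Benjamini and Hochberg (1995) applied to (\ref{ideal}):
\begin{equation}\label{BH}
\tS=\{j:|\tz_j|\ge\tilde t\},\qquad
\tilde t=\inf\big\{t>0:\hat V(t)\le q\,\#\{j:|\tz_j|\ge t\}\big\}.
\end{equation}

Let $L=\log p$ and $t_s=\sqrt{2\log(p/s)}$, and let $\bar s\ge1$ be a known upper bound for $s$. Our design assumption is the sparse Riesz condition of Zhang and Huang (2008), with known constants.
\begin{itemize}
\item[(A)] There are $0<c_*\le1\le c^*$ and an integer $d\ge\Delta^2\bar s$, where $\Delta=c^*L^8$, such that $c_*\|u\|^2\le\|Xu\|^2\le c^*\|u\|^2$ whenever $\|u\|_0\le d$.
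\end{itemize}
The value $d$ may exceed $p$ if $X$ has full column rank. For statements about power we let $p\to\infty$ and also assume the following.
\begin{itemize}
\item[(B)] The numbers $c_*$ and $q$ are fixed, $\bar s\le p^{1-a}$ for a fixed $a>0$, and $\log c^*=o(\sqrt L)$.
\end{itemize}
The rule uses the constants $\delta=L^{-4}$, $B=\log\Delta$ and
\begin{equation}\label{tuning}
J=\Big\lceil\Big(\frac{\sqrt L}{B}\Big)^{1/4}\Big\rceil,\quad
\eta=\frac1{J\sqrt L},\quad
\tau=\frac{16}{q}\sqrt{\frac{BJ}{c_*\eta}},\quad
k_0=\Big\lceil\frac{60J^2\bar s^2}{c_*d}\Big\rceil .
\end{equation}
Under (B), $J\to\infty$.

\subsection{Candidate sets}

Draw $\zeta\sim N(0,I_n)$ and set $y^{(1)}=y+\sqrt\eta\,\zeta$ and $y^{(2)}=y-\zeta/\sqrt\eta$. These vectors are independent, and $y^{(1)}$ carries almost all the information. This is the randomized form (Rasines and Young (2023)) of the screen and clean scheme of Wasserman and Roeder (2009). Compute a pilot estimate
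\[
\check\beta\in\mathop{\rm argmin}_b\big\{\|y^{(1)}-Xb\|^2+80L\|b\|_0\big\},
\]
with support $\cS$ and residual $r=y^{(1)}-X\check\beta$.

Let $G=X'X$. Following Jin, Zhang and Zhang (2014), form the graph that joins $i$ and $j$ when $|G_{ij}|>\delta$, and screen its connected sets by $\chi^2$ statistics. Write $\cN(A)$ for $A$ together with its neighbors. The components of a set are those of the subgraph it induces. Give each connected set $A$ with $|A|\le L$ the score
\[
W(A)=\|P_Ar\|^2-4B|A| .
\]
Repeatedly pick the highest scoring such set that is disjoint from the earlier picks. Let $D_\ell$ be the union of the first $\lfloor\Delta\ell\rfloor$ picks, or of all picks if there are fewer.

For an arbitrary support, this local search can fail in two ways. A component of $S$ may be large, or it may be masked by the sum of many correlations smaller than $\delta$. We cover both cases by enumerating short descriptions of the affected components. For $g\in\mathbb Z^p$ let
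\[
\mathcal C(g)=\cN(\mathrm{supp}\,g)\cup\{j:|x_j'Xg|>\delta\}.
\]
A \emph{root set of level $\ell$} is a set of at most $\Delta^2\ell$ indices of the form
\[
R=\cN(\cS)\cup D_\ell\cup F\cup\mathcal C(g),\qquad |F|\le\ell/L,\quad g\in\mathbb Z^p,\quad\|g\|^2\le\ell/L .
\]
A set $K$ of size $k\ge k_0$ is \emph{admissible} if it lies in a set $U$ with $|U|\le Jk$, all of whose components meet one root set of level $Jk$. The vector $g$ plays the role of a fingerprint in the container method of combinatorics (Kleitman and Winston (1982), Balogh, Morris and Samotij (2015)).

\subsection{Selection and confidence intervals}

For $u\in\mathbb R^p$, let $w_u$ be the shortest vector with $\|X'w_u-u\|_\infty\le\|u\|/\sqrt{c_*d}$. It exists by Lemma \ref{design}. Define the debiased estimate of $u'\beta$, in the form of Javanmard and Montanari (2014),
\begin{equation}\label{T}
T(u)=u'\check\beta+w_u'(y^{(2)}-X\check\beta).
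\end{equation}
Let $\hat\beta$ be the shortest vector $b$ satisfying
\begin{equation}\label{fit}
|T(u)-u'b|\le q\tau\|u\|_0/2\quad\text{for all }u\in\{0,\pm1\}^p\text{ with admissible support}.
\end{equation}
Take a maximal collection of disjoint admissible subsets of $\{j:|\hat\beta_j|\ge\tau\}$, and let $\hS$ be their union. If (\ref{fit}) has no solution, set $\hS=\emptyset$. All ties are broken in a fixed order. For $j\in\hS$ we report the interval $(\hat\beta_j-\tau,\hat\beta_j+\tau)$, which excludes zero.

\section{Theoretical properties}

\subsection{Error control}

\begin{theorem}\label{Tvalid}
Suppose that (A) holds and $p\ge10$. For every $\beta$ with $s\le\bar s$, with probability at least $1-1/p-2/\Delta$, at most $q|\hS|$ of the reported intervals fail to cover their coefficients. On this event $\Fdp\le q$.
\end{theorem}

Thus both the FDR and the false coverage rate of Benjamini and Yekutieli (2005) are at most $q+1/p+2/\Delta$.

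\subsection{Idealness of the selection}

The next theorem is the main result.

\begin{theorem}\label{Tideal}
Suppose that (A) and (B) hold. There is a constant $C=C(c_*,a,q)$ such that, for all large $p$ and every $\beta$ with $1\le s\le\bar s$,
\begin{equation}\label{main}
\rE\,|(\tS\cap S)\setminus\hS|\le C\Big(\frac sJ+\frac{J^2\bar s^2}{d}\Big).
\end{equation}
The same bound holds with $\{j:|\tz_j|\ge t_s\}$ in place of $\tS$. In particular, if $s\ge\bar s/L^{15}$ or $d\ge L\bar s^2$, the right side is $o(s)$, and uniformly in $\beta$,
\begin{equation}\label{fmr}
\FMR(\hS)\le\min\Big\{\FMR(\tS),\ \frac1s\sum_{j\in S}\Phi(t_s-|\psi_j|)\Big\}+o(1).
\end{equation}
\end{theorem}

The bound (\ref{main}) compares the two selections on the same data. It includes signals within a constant of the threshold, which the ideal rule finds with probability strictly between zero and one. The intervals also compare well with the ideal ones. Those proposed by Huang et al.\ have ideal half-length $\tilde t/m_j$, which by Lemma \ref{thresh} is at least $t_s-o(1)$ with probability tending to one. Ours have half-length $\tau=O(\sqrt L/J)=o(t_s)$.

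No rule improves on (\ref{fmr}) in the minimax sense, on any design in the class. Let
\[
\Theta(b)=\{\beta:\ |S|=s,\ |\psi_j|\ge t_s+b\text{ for all }j\in S\}.
\]

\begin{theorem}\label{Tminimax}
For every sequence of designs satisfying (A) and (B) with $\bar s=s$, and every fixed $b\in\mathbb R$,
\[
\inf_{\hS}\ \sup_{\beta\in\Theta(b)}\{\FDR(\hS)+\FMR(\hS)\}\to\Phi(-b),
\]
where the infimum is over all selection rules.
\end{theorem}

For $X=I$ this is the boundary of Abraham, Castillo and Roquain (2024). Theorem \ref{Tminimax} shows that it holds unchanged under correlation once coefficients are measured by their signal strengths.

\subsection{The limit of stickiness}

Condition (B) lets each predictor be strongly correlated with $\exp\{o(\sqrt L)\}$ others. This range is exact. Fix $\gamma>0$, and let $n=p$ and $\nu=\lceil e^{\gamma\sqrt L}\rceil$. Let $G$ be block diagonal, with $\lfloor p/\nu\rfloor$ blocks $(I_\nu+\mathbf 1\mathbf 1')/2$ and an identity block for the remaining indices. Then (A) holds for any $d\ge\Delta^2\bar s$, with $c_*=1/2$ and $\log c^*\sim\gamma\sqrt L$.

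\begin{theorem}\label{Tsharp}
For this design and $s=2\lfloor\sqrt p\rfloor$, there is $c(\gamma)>0$ such that every sequence of rules with $\sup_{|S|=s}\rP(\Fdp>q)\to0$ satisfies
\[
\liminf_{p\to\infty}\ \sup_{|S|=s}\{\FMR(\hS)-\FMR(\tS)\}\ge c(\gamma).
\]
\end{theorem}

\subsection{Computation}

The rule of Section 2 takes exponential time. For sparser models this can be avoided.

\begin{theorem}\label{Tpoly}
Suppose that (A) and (B) hold, $d\ge\Delta^2\bar s^2$ and $\bar s\le p^{c_*/1000}$. There is a polynomial time rule for which, uniformly over $\beta$ with $s\le\bar s$, $\rP(\Fdp>q)\to0$ and $\rE|(\tS\cap S)\setminus\hS|\le Cs/J$.
\end{theorem}

For the converse, fix $1/2<\alpha<1$ and let $s=\lfloor n^\alpha\rfloor$. In the \emph{sparse principal component problem}, one observes $n$ independent $N(0,I+vv')$ vectors of dimension $n^2$. Here $v=\mathbf 1_{S_0}/\sqrt s$, and $S_0$ is a uniformly random set of size $s$.

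\begin{theorem}\label{Thard}
Let $p=n^\kappa$ for a fixed integer $\kappa\ge500$. Suppose that a polynomial time rule has $\rP(\Fdp>q)\to0$ and $\rE|(\tS\cap S)\setminus\hS|=o(s)$, uniformly over $|S|=s$ and over designs satisfying (A) with $c_*=1/2$, $c^*=3$, $\bar s=s$ and $d=\lfloor n/L^2\rfloor$. Then a randomized polynomial time algorithm for the sparse principal component problem returns, with probability tending to one, at most $s/(1-q)$ indices of which at least $s/5$ lie in $S_0$.
\end{theorem}

It is a standard, unproved conjecture that no such algorithm exists. Berthet and Rigollet (2013) and Ding et al.\ (2024) give evidence for closely related formulations. Under this conjecture, for $\kappa\ge1000$ and this class of designs, Theorems \ref{Tpoly} and \ref{Thard} place the computational threshold at sparsity $n^{1/2}$. The statistical guarantee extends to $n^{1-o(1)}$. All pairwise correlations tend to zero in the hard instances, so the obstacle is the accumulation of small correlations.

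\section{Examples}

\noindent\textbf{Example 1.} SPIDR itself needs a minimum signal condition. Let $G$ consist of $2\times2$ blocks with correlation $0.8$. In $s$ of the blocks, let one coefficient be $\beta_i=3\sqrt L$ and the other $\beta_j=0$, and let all other coefficients vanish. Use the tuning in Theorem 1 of Huang et al., which makes the criteria convex and, in our scaling, has $\lambda\ge2\sqrt L$. Since $x_i'Q_{\{j\}}y\sim N(1.08\sqrt L,0.36)$, the fit that leaves $\beta_j$ unpenalized omits $i$ with probability tending to one. The statistic for $j$ is then $x_j'y\sim N(2.4\sqrt L,1)$. Thresholding as in (\ref{BH}) selects every statistic above $\sqrt{2L}$, so $\Fdp\ge1/2-o_{\rP}(1)$ whatever the value of $q$.

\medskip\noindent\textbf{Example 2.} Let $G_{ij}=\rho^{|i-j|}$, with the gaps between active predictors tending to infinity, so that $m_j\to1$ for $j\in S$. Interior least squares coefficients have variance $(1+\rho^2)/(1-\rho^2)$. Thresholding their $z$-statistics at $t_s$ therefore needs $\beta_j^2$, or equivalently the sample size, to be larger by this factor than in (\ref{fmr}). The factor is $5/3$ at $\rho=0.5$ and $41/9$ at $\rho=0.8$.

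\medskip\noindent\textbf{Example 3.} Let the rows of the design be independent $N(0,\Sigma)$ vectors, where $\Sigma$ is unknown apart from fixed positive bounds on its eigenvalues. After the columns are normalized, (A) holds with high probability with $d\asymp n/L$ and $\bar s$ up to a constant multiple of $n/L^{17}$. Neither $\Sigma$ nor $\Sigma^{-1}$ needs to be sparse, and $\beta$ may depend on the realized design.

\section{Discussion}

Ideal power and valid error control are compatible without selection consistency, and the signal strength $\psi_j$ determines the minimax boundary. The results describe what is attainable and do not yet give a practical method. For bounded $c^*$, the remainder $1/J$ is of order $(\log L)^{1/4}L^{-1/8}$, and we have not optimized constants or powers of $L$. We assumed Gaussian errors with known variance and known constants in (A). We do not know whether the restriction $\bar s\le p^{c_*/1000}$ in Theorem \ref{Tpoly} can be removed. Finally, the remainder in (\ref{fmr}) is additive, so the bound does not give the error exponent when the miss rate tends to zero.

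\section{Appendix}

Write $\xi^{(i)}=y^{(i)}-X\beta$. These are independent centered Gaussian vectors, with covariances $(1+\eta)I\preceq2I$ and $(1+1/\eta)I\preceq(2/\eta)I$. Put $h=\beta-\check\beta$, so that $r=\xi^{(1)}+Xh$. We often use the bound $2\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$, and the bound $\|P_Af\|^2\le\|X_A'f\|^2/c_*$ for $|A|\le d$.

\begin{lemma}\label{design}
Under (A), the following hold.
\begin{itemize}
\item[(i)] If $c^*\|f\|^2/t^2<d$, at most $c^*\|f\|^2/t^2$ indices have $|x_j'f|\ge t$. In particular, $|\cN(A)|\le\Delta|A|$.
\item[(ii)] For a set $R$ and an integer $\ell\ge1$, at most $\{e(|R|/\ell+\Delta)\}^\ell$ sets of size at most $\ell$ have all their components meeting $R$. In particular, there are at most $p(2e\Delta)^\ell$ connected sets of size $\ell$.
\item[(iii)] For all $b$, $c_*\|b\|^2\le\|Xb\|^2+\|b\|_1^2/d$. For all $u$, $w_u$ exists and $\|w_u\|^2\le\|u\|^2/c_*$.
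\end{itemize}
\end{lemma}

\pf{Proof.} Part (i) follows from $\|X_A'f\|^2\le c^*\|f\|^2$ for $|A|\le d$.

For (ii), query the membership of each element of $R$, and then of each neighbor of each member found. There are at most $|R|+\Delta\ell$ queries and at most $\ell$ positive answers, and the answers determine the set. Now use $\sum_{i\le\ell}\binom Ni\le(eN/\ell)^\ell$.

Part (iii) is Maurey's sampling argument, as in Oliveira (2016). Let $\bar b$ be the mean of $d$ independent vectors, each equal to $\|b\|_1\mathrm{sgn}(b_j)e_j$ with probability $|b_j|/\|b\|_1$. Then
\[
c_*\|b\|^2\le c_*\rE\|\bar b\|^2\le\rE\|X\bar b\|^2\le\|Xb\|^2+\|b\|_1^2/d .
\]
Hence $u'b\le\|u\|c_*^{-1/2}(\|Xb\|+\|b\|_1/\sqrt d)$ for all $b$. The right side is the support function of the compact convex set $\{X'w+z:\|w\|\le\|u\|/\sqrt{c_*},\ \|z\|_\infty\le\|u\|/\sqrt{c_*d}\}$. That set therefore contains $u$. \hfill$\square$

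\pf{Proof of Theorem \ref{Tvalid}.} Let $\Omega$ be the event that $\|P_A\xi^{(1)}\|^2\le20L|A|$ for all $A$. Since $\rP(\chi^2_i>x)\le2^{i/2}e^{-x/4}$, we have $\rP(\Omega^c)\le\sum_{i\ge1}(\sqrt2p^{-3/2})^i\le1/p$. On $\Omega$, comparing $\check\beta$ with $\beta$ in the pilot criterion gives
\[
\|Xh\|^2+80L|\cS|\le2|h'X'\xi^{(1)}|+80Ls\le\tfrac12\|Xh\|^2+40L(s+|\cS|)+80Ls .
\]
Consequently,
\begin{equation}\label{pilot}
|\cS|\le3s,\qquad c_*\|h\|^2\le\|Xh\|^2\le240sL,\qquad\|h\|_1^2\le960s^2L/c_* .
\end{equation}

Condition on $y^{(1)}$, which fixes the admissible sets, and suppose that $\Omega$ holds. Let $k\ge k_0$ and $\ell=Jk$. Since $\|g\|_1\le\|g\|^2$ for integer vectors, there are at most $\{(p+1)(2p+1)\}^{\ell/L}\le e^{3\ell}$ pairs $(F,g)$. By Lemma \ref{design}(ii), each root set gives at most $(2e\Delta^2)^\ell$ sets $U$, and each $U$ supports at most $3^\ell$ sign vectors. So (\ref{fit}) involves at most $(6e^4\Delta^2)^\ell\le e^{3BJk}$ vectors $u$ with $\|u\|_0=k$. For each of them,
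\begin{equation}\label{decomp}
T(u)-u'\beta=(X'w_u-u)'h+w_u'\xi^{(2)} .
\end{equation}
By (\ref{tuning}), $c_*q^2\tau^2\ge256L/J^2$. Together with (\ref{pilot}) and $k\ge k_0$, this bounds the first term in absolute value by $\{960k\bar s^2L/(c_*^2d)\}^{1/2}\le q\tau k/4$. The second term is normal with variance at most $2k/(c_*\eta)$. Its absolute value exceeds $q\tau k/4$ with probability at most $e^{-4BJk}$.

Thus $\beta$ satisfies (\ref{fit}), except with conditional probability at most $\sum_{k\ge1}\Delta^{-Jk}\le2/\Delta$. When it does, $\hat\beta$ exists. Choosing $u$ to match the signs of $\hat\beta-\beta$ then gives
\begin{equation}\label{l1}
\sum_{j\in K}|\hat\beta_j-\beta_j|\le q\tau|K|\quad\text{for every admissible }K .
\end{equation}
At most $q|K|$ members of $K$ can have $|\hat\beta_j-\beta_j|\ge\tau$. Summing over the disjoint sets that form $\hS$ proves the coverage claim. A selected null variable is never covered, so $\Fdp\le q$. \hfill$\square$

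\medskip
We now prepare the proof of Theorem \ref{Tideal}. Assume (A) and (B), with $s\ge1$ and $p$ large. Constants $c,C>0$ depend only on $c_*$, $a$ and $q$. We have
\begin{equation}\label{orders}
\sqrt{2aL}\le t_s\le\sqrt{2L},\quad J\le2L^{1/8},\quad B\le16\sqrt L/J^4,\quad\tau\le C\sqrt L/J .
\end{equation}
Put $t_0=t_s-1/J$, $t_+=t_s+3/J$ and $S^*=\{j\in S:|\tz_j|\ge t_0\}$.

\begin{lemma}\label{thresh}
$\rP(\tilde t<t_0)\le CL^{-2}$.
\end{lemma}

\pf{Proof.} For $0\le t\le t_0$, (\ref{orders}) gives $\hat V(t)\ge cse^{t_s/J}/\sqrt L\ge s\Delta^2$. Let $V(t)=\#\{j\notin S:|\tz_j|\ge t\}$, so that $\rE V(t)\le\hat V(t)$. For $i,j\notin S$, the correlation of $\tz_i$ and $\tz_j$ is $\rho=v_j'x_i/m_i$, and $m_i^2\ge c_*$. By Lemma \ref{design}(i), for each $j$ all but $\Delta$ indices $i$ have $|\rho|\le\delta/\sqrt{c_*}$.

The derivative in $\rho$ of $\rP(\tz_i\ge t,\tz_j\ge t)$ is $e^{-t^2/(1+\rho)}/(2\pi\sqrt{1-\rho^2})$. For the weakly correlated pairs, the two-sided exceedance indicators therefore have covariance at most $C\delta e^{-t^2}\le CL^{-3}\Phi(-t)^2$. Hence
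\[
\mathrm{Var}\,V(t)\le\Delta\hat V(t)+CL^{-3}\hat V(t)^2\le CL^{-3}\hat V(t)^2 .
\]
Take a grid of $O(L)$ points from $0$ to $t_0$, along which $\hat V$ changes by factors of at most $q^{-1/3}$. By Chebyshev's inequality, $V\le q^{-1/3}\hat V$ on the grid with probability at least $1-CL^{-2}$. By monotonicity, $V\le q^{-2/3}\hat V$ on $[0,t_0]$. On that interval, then, $q(V+s)\le(q^{1/3}+\Delta^{-2})\hat V<\hat V$. \hfill$\square$

\medskip
Call $j$ \emph{strong} if $|\psi_j|\ge3t_s/4$; then also $|\beta_j|\ge3t_s/4$. Let $G^\circ_{ij}=G_{ij}1\{|G_{ij}|\le\delta\}$. Call a component $A$ of $S$ \emph{masked} if $|(G^\circ h)_j|>1/L$ for some $j\in A$. The next lemma shows that local search finds the components that are neither large nor masked.

\begin{lemma}\label{local}
There is a random set $\mathcal M\subset S$ with $\rE|\mathcal M|\le Cs/J$ such that every $j\in S^*\setminus\mathcal M$ is strong, and its component in $S$ has size greater than $L$, or is masked, or meets $\cN(\cS)\cup D_s$.
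\end{lemma}

\pf{Proof.} On any exceptional event of probability $O(1/L)$ we put $\mathcal M=S$. In particular we may assume (\ref{pilot}).

\emph{Step 1: every scored set $A$ with $W(A)\ge t_+^2$ meets $D_s$.} Call a connected set $A$ with $|A|\le L$ noisy if $\|P_A\xi^{(1)}\|^2\ge t_+^2+(4B-1)|A|$. We have
\[
\rP(\chi_i^2\ge x)\le L^{i/2}e^{-(1-1/L)x/2},\qquad\frac{1-1/L}{1+\eta}\ge1-2\eta,\qquad(1-2\eta)t_+^2\ge t_s^2 .
\]
So a set of size $i$ is noisy with probability at most $(s/p)L^{i/2}\Delta^{-3i/2}$. By Lemma \ref{design}(ii), the expected number of noisy sets is at most $s\sum_{i\ge1}(2e\sqrt{L/\Delta})^i\le s$. We may therefore assume that there are at most $Ls$ of them.

By Lemma \ref{design}(i), at most $Cc^*sL^3$ indices have $|x_j'Xh|>1/L$. If $A$ contains none of these, then $\|P_AXh\|\le\sqrt{|A|/c_*}/L$, and $W(A)\ge t_+^2$ implies that $A$ is noisy. The picks are disjoint, so at most $Ls+Cc^*sL^3<\lfloor\Delta s\rfloor$ of them have score at least $t_+^2$. A set with such a score that missed $D_s$ would have been available at each of the first $\lfloor\Delta s\rfloor$ picks, which is a contradiction.

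\emph{Step 2: removing the other components.} Put in $\mathcal M$ all components $A$ of $S$ with $\|h_A\|_1>L|A|$. Their total size is at most $\|h\|_1/L\le Cs/\sqrt L$. Let $A$ be any other component that has size at most $L$, is not masked, and misses $\cN(\cS)$. Then $h_A=\beta_A$, and no $i\notin A$ with $h_i\ne0$ is adjacent to $A$. For $j\in A$ it follows that
\[
|x_j'(r-\xi^{(1)}-X_A\beta_A)|=\Big|(G^\circ h)_j-\sum_{i\in A}G^\circ_{ji}h_i\Big|\le\frac1L+\delta L^2\le\frac2L .
\]
Hence $\|P_Ar\|\ge Z_A-1/J$, where $Z_A=\|X_A\beta_A+P_A\xi^{(1)}\|$. By Step 1, $A$ meets $D_s$ provided that
\begin{equation}\label{pass}
Z_A\ge(t_+^2+4B|A|)^{1/2}+1/J .
\end{equation}

\emph{Step 3: comparison with the ideal statistics.} Add to $\mathcal M$ each $j\in S^*$ that is not strong or whose component $A$ violates (\ref{pass}). These events do not involve the pilot. An index that is not strong lies in $S^*$ with probability at most $2\Phi(-t_s/5)\le C/L$. For strong $j$ there are three cases.

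First, suppose that $|A|>20J/c_*$ and that $A$ has fewer than $|A|/J$ strong members. There are at most $s/J$ such $j$ in total.

Second, suppose that $|A|>20J/c_*$ and that $A$ has at least $|A|/J$ strong members. Since $BJ=o(L)$,
\[
\|X_A\beta_A\|^2\ge c_*|A|t_s^2/(2J)\ge4(t_+^2+4B|A|).
\]
Projecting onto the direction of $X_A\beta_A$ shows that (\ref{pass}) fails with probability at most $\Phi(-t_s/\sqrt2)\le C/L$.

Third, suppose that $|A|\le20J/c_*$. By (\ref{orders}), the right side of (\ref{pass}) is at most $t_s+5/J$. By symmetry take $\psi_j>0$. Let $f$ be the unit vector along $Q_{A\setminus\{j\}}x_j$, and let $\rho=f'v_j=m_j/\|Q_{A\setminus\{j\}}x_j\|\in(0,1]$. Then
\[
Z_A\ge\psi_j/\rho+f'\xi^{(1)}=\tz_j+Y+\sqrt\eta\,f'\zeta,\qquad Y=\psi_j(1/\rho-1)+(f-v_j)'\varepsilon .
\]
With $x=1-\rho$, the normal variable $Y$ has mean at least $\psi_jx$ and variance $2x$. It vanishes if $x=0$, and otherwise
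\[
\rP(Y<-1/J)\le\exp\{-(\psi_jx+1/J)^2/(4x)\}\le e^{-\psi_j/J}\le C/L .
\]
The events $\sqrt\eta f'\zeta<-1/J$ and $\tz_j\le-t_0$ also have probability at most $C/L$. Outside these three events, $j$ is added only if $t_0\le\tz_j\le t_s+7/J$, which has probability at most $8/J$. Summing over $j\in S$ proves the lemma. \hfill$\square$

\medskip
The next lemma shows that one short integer vector locates nearly all masked components.

\begin{lemma}\label{finger}
On $\Omega$ there is $g\in\mathbb Z^p$ with $\|g\|^2\le s/L$ such that the masked components that miss $\mathcal C(g)$ have total size at most $CsL^{-2/3}$.
\end{lemma}

\pf{Proof.} Fix $h$. Round each $h_i/L^2$ independently to an adjacent integer $g_i$, so that $\rE g_i=h_i/L^2$. By (\ref{pilot}),
\[
\rE\|g\|^2\le\|h\|^2/L^4+\|h\|_1/L^2\le CsL^{-3/2}.
\]
In each masked component choose $j$ with $|(G^\circ h)_j|>1/L$, and let $Y=(G^\circ g)_j$. If $j\notin\cN(\mathrm{supp}\,g)$, then $Y=x_j'Xg$. So $|Y|>\delta$ implies $j\in\mathcal C(g)$.

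We have $|\rE Y|>L^{-3}\ge2\delta$, and $Y-\rE Y$ is a sum of independent centered terms bounded by $\delta$. Let $\omega^2=\mathrm{Var}\,Y$. If $\omega\le L^{-10/3}$, Chebyshev's inequality gives $\rP(|Y|\le\delta)\le4\omega^2L^6\le4L^{-2/3}$. Otherwise use the Berry--Esseen theorem, by which the distribution function of $Y$ is within $\delta/\omega$ of that of $N(\rE Y,\omega^2)$. This gives $\rP(|Y|\le\delta)\le3\delta/\omega\le3L^{-2/3}$.

The masked components that miss $\mathcal C(g)$ therefore have expected total size at most $4sL^{-2/3}$. By Markov's inequality, both requirements on $g$ hold together with positive probability. \hfill$\square$

\pf{Proof of Theorem \ref{Tideal}.} By Lemma \ref{thresh}, it suffices to bound $\rE|S^*\setminus\hS|$. We may work on the event where $\Omega$ and (\ref{l1}) hold, since its complement has probability $O(1/L)$. Let $k=\max(k_0,\lceil s/J\rceil)$ and $\ell=Jk\ge s$. Let $F$ contain one index from each component of $S$ of size greater than $L$, so that $|F|\le s/L$. Take $g$ from Lemma \ref{finger}.

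Since $\|Xg\|^2\le c^*s/L$, Lemma \ref{design}(i) gives $|\mathcal C(g)|\le\Delta s+\Delta^2s/L^9$. Also $|\cN(\cS)|\le3\Delta s$ and $|D_\ell|\le L\Delta\ell$. Thus $R=\cN(\cS)\cup D_\ell\cup F\cup\mathcal C(g)$ has at most $\Delta^2\ell$ elements and is a root set of level $\ell$.

Let $U$ be the union of the components of $S$ that meet $R$, and let $U_1$ be the set of its strong members. Lemmas \ref{local} and \ref{finger} give
\[
|S^*\setminus U_1|\le|\mathcal M|+CsL^{-2/3}.
\]
Every subset of $U_1$ of size $k$ is admissible, and $|\beta_j|\ge2\tau$ on $U_1$. By (\ref{l1}), fewer than $k$ members of $U_1$ have $|\hat\beta_j|<\tau$. By the maximality in the definition of $\hS$, fewer than $k$ of the other members lie outside $\hS$. Hence
\[
|U_1\setminus\hS|\le2(k-1)\le2s/J+120J^2\bar s^2/(c_*d).
\]
Taking expectations proves both versions of (\ref{main}). Under either of the additional conditions, $J^2\bar s^2/d\le J^2s/L\le s/J$, and (\ref{fmr}) follows. \hfill$\square$

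\medskip
The lower bounds use independent blocks of signals, as in the orthogonal case treated by Abraham, Castillo and Roquain (2024).

\begin{lemma}\label{list}
Let $\beta=\sum_i\beta^{(i)}$ with independent terms. Suppose that $\beta^{(i)}$ is uniform on a set $\mathcal B_i$ of $N\ge L^4$ vectors $u$, each with $\|Xu\|=\mu>0$. Any data-dependent list $\mathcal L_i\subset\mathcal B_i$ of size at most $L^2$ satisfies
\[
\rP(\beta^{(i)}\in\mathcal L_i)\le L^{-2}+\Phi\big(\mu-\sqrt{2\log(N/L^4)}\big).
\]
\end{lemma}

\pf{Proof.} Condition on the other terms, and let $\rP_u$ be the law of the data when $\beta^{(i)}=u$. Then $d\rP_u/d\rP_0=e^{\mu Z_u-\mu^2/2}$, where $Z_u\sim N(\mu,1)$ under $\rP_u$. This ratio is at most $e^{x^2/2}$ when $Z_u\le x$. Hence $\rP_u(u\in\mathcal L_i)\le e^{x^2/2}\rP_0(u\in\mathcal L_i)+\Phi(\mu-x)$. Average over $u$ and take $x=\sqrt{2\log(N/L^4)}$. \hfill$\square$

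\pf{Proof of Theorem \ref{Tminimax}.} By Theorems \ref{Tvalid} and \ref{Tideal}, the upper limit is at most $q+\Phi(-b)$ for every $q>0$.

For the lower bound, a greedy choice gives at least $p/\Delta$ pairwise nonadjacent indices. Take from them disjoint groups $I_1,\ldots,I_s$ of size $N=\lfloor p/(\Delta s)\rfloor$. Let $\mathcal B_i=\{\mu e_j:j\in I_i\}$, where $\mu=(t_s+b)/\sqrt{1-1/L}$, and draw $\beta$ as in Lemma \ref{list}.

Given the index $j$ drawn from one group, $1-m_j^2\le Y/c_*$, where $Y=\sum_{i\in S_j}G_{ij}^2$ is a sum of independent terms in $[0,\delta^2]$. Splitting the $Ns$ indices into sets of size at most $d$ gives $\rE Y\le c^*(Ns/d+1)/N\le\delta^2$. Hence $\rE e^{Y/\delta^2}\le e^2$ and $\rP(Y>c_*/L)\le e^{2-c_*L^7}$. A union bound over the groups shows that $\beta\in\Theta(b)$ with probability tending to one.

Given a rule $\hS$, let $\mathcal L_i=\{\mu e_j:j\in\hS\cap I_i\}$ if this set has at most $L^2$ members, and let it be empty otherwise. If $|\hS|\le Ls$, at most $s/L$ lists are emptied. If $|\hS|>Ls$, then $\Fdp\ge1-1/L$. In both cases,
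\[
\Fdp+\Fmp\ge1-\frac1L-\frac1s\sum_i1\{\beta^{(i)}\in\mathcal L_i\}.
\]
Since $\mu=t_s+b+o(1)$ and $\sqrt{2\log(N/L^4)}=t_s+O(B/\sqrt L)$, Lemma \ref{list} bounds the expectation below by $\Phi(-b)-o(1)$. \hfill$\square$

\pf{Proof of Theorem \ref{Tsharp}.} Choose $b$ so negative that $c(\gamma)=\Phi(b)/2-\Phi(b-\gamma)$ is positive, and let $\mu=t_s+b$. Form $s/2$ disjoint groups, each of $\lfloor2\lfloor p/\nu\rfloor/s\rfloor$ blocks. Let $\mathcal B_i$ consist of the vectors $(2\mu/\sqrt3)(e_j-e_{j'}/2)$, with $j\ne j'$ in a common block of group $i$. Each such vector $u$ has $\|Xu\|=\mu$, and $\psi_j=\mu$ when it is drawn. Here $\log N=\log(p/s)+\gamma\sqrt L+O(1)$ and $t_s\sim\sqrt L$, so $\sqrt{2\log(N/L^4)}=t_s+\gamma+o(1)$.

The full least squares coefficients have variances at most $2$, and $\log\nu=o(L)$. So in a given active block, with probability tending to one, the largest of these coefficients is at $j$ and the smallest is at $j'$. For each block of group $i$ that meets $\hS$, put in $\mathcal L_i$ the vector determined by its largest and smallest coefficients. Empty the list if it has more than $L^2$ members. When $\Fdp\le q$ we have $|\hS|\le s/(1-q)$, so only $O(s/L^2)$ lists are emptied. By Lemma \ref{list}, the prior mean of $1-\FMR(\hS)$ is at most $\Phi(b-\gamma)+o(1)$.

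For the ideal rule, $s/2$ of the statistics are independent $N(\mu,1)$ variables, and a fraction $\Phi(b)+o_{\rP}(1)$ of them exceed $t_s$. Since $\hat V(t_s)=o(s)$, we have $\tilde t\le t_s$ with probability tending to one. Therefore $1-\FMR(\tS)\ge\Phi(b)/2-o(1)$. \hfill$\square$

\pf{Proof of Theorem \ref{Tpoly}.} Put $a_0=c_*/1000$, $M=\lceil256/c_*\rceil$ and $H=MJ$. Then $H\le L$ and $\Delta^H=p^{o(1)}$. We modify the three parts of the rule.

\emph{Pilot and local search.} Let $\check\beta$ minimize $\|y^{(1)}-Xb\|^2/2+6\sqrt L\|b\|_1$. With probability at least $1-1/p$, $\|X'\xi^{(1)}\|_\infty\le3\sqrt L$. Comparison with $\beta$ then gives $\|Xh\|^2+6\sqrt L\|h_{S^c}\|_1\le18\sqrt L\|h_S\|_1$. With Lemma \ref{design}(iii), this yields $\|Xh\|^2\le CsL$ and $\|h\|_1\le Cs\sqrt L$. The optimality conditions give $|x_j'Xh|\ge3\sqrt L$ on $\cS$, so $|\cS|\le Cc^*s$.

Score only the connected sets of size at most $H$, of which there are $p^{1+o(1)}$. The proof of Lemma \ref{local} used the pilot only through the bounds on $\|Xh\|$ and $\|h\|_1$. The lemma therefore holds here, with ``size greater than $H$'' in its conclusion.

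\emph{Replacing $F$ and $g$.} Say that $j$ \emph{reaches} $i$ if some $j'$ within graph distance $H$ of $j$ has $|G_{j'i}|>\delta/\bar s$. Two indices are \emph{linked} if they reach a common index. By Lemma \ref{design}(i), each index is linked to at most $(\Delta^{H+1}\bar s^2)^2\le p^{5a_0}$ indices.

Define $T_1$ as in (\ref{T}), with $y^{(1)}$ in place of $y^{(2)}$. Since $d\ge\Delta^2\bar s^2$, the bias term in (\ref{decomp}) is $o(\|u\|)$ for both $T$ and $T_1$. Let $\mathcal U_j$ be the set of $u\in\{0,\pm1\}^p$ whose support consists of exactly $M$ indices linked to $j$. Put
\[
R_1=\{j:\ |T_1(e_j)|\ge\sqrt L/2,\ \text{and }T_1(u)\ge M\sqrt L/2\text{ for some }u\in\mathcal U_j\}.
\]
For each $u\in\{0,\pm1\}^p$, we have $\rP(|w_u'\xi^{(1)}|>\|u\|_0\sqrt L/4)\le p^{-c_*\|u\|_0/64}$. Apply this to all $u\in\bigcup_j\mathcal U_j$, and to all $e_j$ with $j$ linked to a member of $S$. The total failure probability is at most
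\[
p(2p^{5a_0-c_*/64})^M+p^{6a_0-c_*/64}=O(1/L).
\]
Outside this event, each $j\in R_1$ is linked to a member of $S$, and then $\beta_j\ne0$. Thus $R_1\subset S$. Strong indices have $|\beta_j|\ge\sqrt L$, so $R_1$ contains every strong index that is linked to at least $M$ strong indices.

Let $\Lambda$ be the set of strong indices outside $R_1$. Each index is reached by fewer than $M$ members of $\Lambda$. A member of $\Lambda$ whose component in $S$ has size greater than $H$ reaches at least $H$ elements of $S$. There are therefore at most $Ms/H=s/J$ such members. For any other $j\in\Lambda$, with component $A$,
\[
\max_{j'\in A}|(G^\circ h)_{j'}|\le\delta\sum_{i\text{ reached by }j}|h_i|+\frac\delta{\bar s}\|h\|_1 .
\]
These bounds sum to at most $(M+1)\delta\|h\|_1$. So at most $CsL^{-5/2}$ of these $j$ lie in masked components.

Let $U_\ell$ consist of $R_1$ and all indices within distance $H$ of $\cN(\cS)\cup D_\ell$. Replace it by $\emptyset$ if its size exceeds $\Delta^{H+2}\ell$. On the events above, this does not happen for $\ell\ge s$. By Lemma \ref{local}, for such $\ell$ all but $|\mathcal M|+Cs/J$ members of $S^*$ are strong and lie in $U_\ell$.

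\emph{Selection.} Let $\hat\beta_j=T(e_j)$ and $\tau'=\sqrt M\tau$. For each power of two $k\le2\bar s$, including $k=1$, declare the subsets of $U_{Jk}$ of size $k$ admissible. Form $\hS$ greedily as in Section 2.3, with $\tau'$ in place of $\tau$. Every step takes polynomial time.

Given $y^{(1)}$, on the event for the pilot, $\rP(|\hat\beta_j-\beta_j|\ge\tau')\le e^{-c_*\eta M\tau^2/16}\le\Delta^{-16H}$. By Markov's inequality and a union bound, with probability $1-O(1/L)$ each $U_{Jk}$ contains at most $qk$ indices with $|\hat\beta_j-\beta_j|\ge\tau'$. Then $\Fdp\le q$. Take the smallest power of two with $k\ge s/J$. As in the proof of Theorem \ref{Tideal}, at most $2(k-1)\le4s/J$ strong members of $U_{Jk}$ are not selected. Lemma \ref{thresh} finishes the proof. \hfill$\square$

\pf{Proof of Theorem \ref{Thard}.} Let $Z_1,\ldots,Z_{n^2}\in\mathbb R^n$ be the columns of the observed data matrix. Put $\nu=p/n^2$ and $\mu=0.9\sqrt{2\log\nu}$. Draw independent signs $\chi_j$ with mean $1/2$. Independently draw $y\sim N(0,\omega^2I_n)$, where $\omega^{-2}=1-7\mu^2s/(8n)$. Build a design $X$ with $n^2$ groups of $\nu$ columns. Group $j$ has the column $Z_j+\mu\chi_jy/\sqrt n$ at a uniformly random position, and all other columns are independent $N(0,I_n)$. Run the rule on $y$ and the normalized columns, and return the groups that meet $\hS$.

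We first show that the shifts in the groups $j\notin S_0$ can be ignored. Condition on $y$, $\chi$, $S_0$ and the groups in $S_0$. The likelihood ratio of a remaining group against pure noise is the mean $\bar Y$ of $\nu$ independent copies of $e^{\tilde\mu N(0,1)-\tilde\mu^2/2}$. Here $\tilde\mu^2=\mu^2\|y\|^2/n\le1.7\log\nu$ with probability tending to one. For independent centered variables and $1\le\theta\le2$, von Bahr and Esseen (1965) showed that $\rE|\sum Y_i|^\theta\le2\sum\rE|Y_i|^\theta$. Hence
\[
\rE|\bar Y-1|^{1.1}\le C\nu^{-0.1}e^{0.055\tilde\mu^2}\le C\nu^{-0.0065}.
\]
Removing all these shifts thus changes the joint law by at most $Cn^2\nu^{-1/200}+o(1)=o(1)$ in total variation.

Now condition on $\chi$ and on the set $S$ of the $s$ remaining shifted positions. Index the signs by $S$, and let $\bar\chi=1/2+O_{\rP}(s^{-1/2})$ be their mean. Row $i$ of $X$ is $fy_i$ plus an independent $N(0,\Gamma)$ vector, where $\Gamma=I+\mathbf 1_S\mathbf 1_S'/s$ and $f_j=\mu\chi_j1\{j\in S\}/\sqrt n$. Gaussian conditioning gives $y\mid X\sim N(X\beta,\sigma_0^2I)$, with $\beta=\sigma_0^2\Gamma^{-1}f$ and
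\[
\sigma_0^{-2}=\omega^{-2}+\frac{\mu^2s}{n}\Big(1-\frac{\bar\chi^2}2\Big)=1+o_{\rP}(n^{-1/2}),\qquad
\beta_j=\frac{\sigma_0^2\mu}{\sqrt n}\Big(\chi_j-\frac{\bar\chi}2\Big)1\{j\in S\}.
\]
Replacing the conditional variance by one costs a further $o(1)$ in total variation. After the columns are normalized, this is model (\ref{model}) with support $S$.

The row covariance $\Gamma+\omega^2ff'$ has diagonal entries $1+o(1)$ and eigenvalues in $[1,2+o(1)]$. The singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek (2001)). Take $t=2\sqrt{dL}$ and a union bound over sets of $d$ columns. With probability tending to one, the normalized design has all its sparse eigenvalues of order $d$ in $[1-o(1),2+o(1)]$. So (A) holds and $m_j\to1$ uniformly.

For the $(1/4+o_{\rP}(1))s$ indices with $\chi_j=-1$, we get $|\psi_j|\ge(5/4-o_{\rP}(1))\mu$, which exceeds $1.1\sqrt{2L}$ with probability tending to one. The ideal rule selects every statistic with $|\tz_j|\ge\sqrt{2L}$, and hence all but $o_{\rP}(s)$ of these indices. By hypothesis so does $\hS$, and $|\hS|\le s/(1-q)$ with probability tending to one. \hfill$\square$

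\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}\setlength{\parsep}{1pt}}
\item Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. \textit{Ann. Statist.} 52.
\item Balogh, J., Morris, R. and Samotij, W. (2015). Independent sets in hypergraphs. \textit{J. Amer. Math. Soc.} 28.
\item Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs. \textit{Ann. Statist.} 43.
\item Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \textit{J. R. Statist. Soc. B} 57.
\item Benjamini, Y. and Yekutieli, D. (2005). False discovery rate-adjusted multiple confidence intervals for selected parameters. \textit{J. Amer. Statist. Assoc.} 100.
\item Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. \textit{Proc. COLT}.
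\item Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. \textit{Ann. Statist.} 46.
\item Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \textit{Ann. Statist.} 45.
\item Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. \textit{J. R. Statist. Soc. B} 80.
\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. \textit{Handbook of the Geometry of Banach Spaces}, Vol. 1.
\item Ding, Y., Kunisky, D., Wein, A. S. and Bandeira, A. S. (2024). Subexponential-time algorithms for sparse PCA. \textit{Found. Comput. Math.} 24.
\item Huang, J., Ma, S., Zhang, C.-H. and Zhou, Y. (2013). Semi-penalized inference with direct false discovery rate control in high-dimensions. arXiv:1311.7455.
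\item Javanmard, A. and Javadi, H. (2019). False discovery rate control via debiased Lasso. \textit{Electron. J. Statist.} 13.
\item Javanmard, A. and Montanari, A. (2013). Nearly optimal sample size in hypothesis testing for high-dimensional regression. arXiv:1311.0274.
\item Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \textit{J. Mach. Learn. Res.} 15.
\item Ji, P. and Zhao, Z. (2014). Rate optimal multiple testing procedure in high-dimensional regression. arXiv:1404.2961.
\item Jin, J., Zhang, C.-H. and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. \textit{J. Mach. Learn. Res.} 15.
\item Ke, Z. T., Liu, J. S. and Ma, Y. (2024). Power of knockoff: the impact of ranking algorithm, augmented design, and symmetric statistic. \textit{J. Mach. Learn. Res.} 25.
\item Kleitman, D. J. and Winston, K. J. (1982). On the number of graphs without 4-cycles. \textit{Discrete Math.} 41.
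\item Ndaoud, M. and Tsybakov, A. B. (2020). Optimal variable selection and adaptive noisy compressed sensing. \textit{IEEE Trans. Inform. Theory} 66.
\item Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \textit{Probab. Theory Related Fields} 166.
\item Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. \textit{Biometrika} 110.
\item Sengupta, S. and Janson, L. (2026). Co-sufficient weighting: leveraging sparsity for more powerful variable selection in the linear model. arXiv:2610.42122.
\item van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \textit{Ann. Statist.} 42.
\item von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \textit{Ann. Math. Statist.} 36.
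\item Wasserman, L. and Roeder, K. (2009). High-dimensional variable selection. \textit{Ann. Statist.} 37.
\item Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. \textit{Ann. Statist.} 36.
\item Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \textit{J. R. Statist. Soc. B} 76.
\end{list}}

\end{document}
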